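# Short proofs of sequential optimality conditions for cardinality-constrained optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Kanzow, Raharja and Schwartz showed that every local minimizer of a cardinality-constrained problem with continuously differentiable data is CC-AM-stationary, with no constraint qualification. We give a short, self-contained proof of this theorem. It uses the classical quadratic penalty on a coordinate subspace, and it obtains the convergence of the penalized minimizers from one inequality and Dini's theorem, without subsequences or normal cones. We also shorten the proofs of the two algorithmic results of these authors, under their original assumptions. The first concerns limits of an inexact regularization method, where a single estimate replaces the case analysis. The second concerns feasible limit points of a safeguarded augmented Lagrangian method at which a generalized Kurdyka–Łojasiewicz inequality holds.

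**Keywords** Cardinality constraints · Sequential optimality condition · Dini's theorem · Regularization method · Augmented Lagrangian method

## 1 Introduction

This note deals with the *cardinality-constrained (CC)* problem

$$\min_x f(x)\quad\text{s.t.}\quad g(x)\le 0,\ \ h(x)=0,\ \ \|x\|_0\le s. \tag{1.1}$$

The functions $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^p$ are continuously differentiable, $\|x\|_0$ counts the nonzero entries of $x$, and $s<n$.

Kanzow, Raharja and Schwartz [7] introduced a sequential optimality condition for (1.1) called CC-AM-stationarity. Their main theorem [7, Theorem 3.2] says that it holds at every local minimizer. Their proof passes to the continuous reformulation from [5], penalizes part of its constraints, and computes Fréchet normal cones to the rest. Related theorems were proved for the reformulation in [10] and, with limiting normal cones, for a much larger problem class in [12].

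Shorter routes are known. As observed in [7, Sect. 4], CC-AM-stationarity is the approximate KKT condition for the program in which the zero entries of the given point are fixed. One may therefore invoke the necessity of that condition [2], which moves the work into the cited result. The shortest complete argument we know is that of Pang, Xue and Xu [13, Theorem 3.1], who penalize this tightened program directly and even obtain a stronger condition. The underlying penalty technique is classical, see McShane [11] and also [2, 4], and Haeser and dos Santos [6] give a particularly short account of it. In [6, 7, 12, 13], the central step is the same. One takes a limit point of the penalized minimizers, passes to the limit to prove it feasible, and passes to the limit again to identify it with the given minimizer.

Our contributions are as follows. For the main theorem, we keep the classical penalty function and remove the analysis of limit points. The distance from the penalized minimizer to the given point is bounded directly by the maximum of a function that decreases pointwise to zero. This use of compactness is akin to McShane's choice of a penalty parameter on a small sphere, and the gain over [13] lies in this step. The saving is larger for the regularization method [7, Theorem 5.3]. There, one inequality between the regularizing function and its derivative replaces the separate treatment of four constraints and of all sign patterns. For the augmented Lagrangian method [7, Theorem 6.3], we condense the argument of [7], whose key estimate goes back to [3]. All three theorems are due to [7]. We prove them at full strength and use no result from that paper.

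Section 2 collects the preliminaries, and Sect. 3 proves the main theorem. The two algorithms are treated in Sects. 4 and 5, and Sect. 6 contains some final remarks.

*Notation:* We put

$$I_\pm(x):=\{i\mid x_i\ne0\},\qquad I_0(x):=\{i\mid x_i=0\},\qquad I_g(x):=\{j\mid g_j(x)=0\}.$$

The norm $\|\cdot\|$ is Euclidean, $a_+:=\max\{a,0\}$ componentwise, $e:=(1,\dots,1)^T$, and $\circ$ is the componentwise product. Transposed Jacobians are written $\nabla g$, $\nabla h$. The Lagrangian is $\ell(x,\lambda,\mu):=f(x)+\lambda^Tg(x)+\mu^Th(x)$, and $\partial_i\ell$ is its derivative with respect to $x_i$.

## 2 Preliminaries

Apart from the existence of minimizers on compact sets and Fermat's rule, the main proof needs only Dini's theorem from elementary analysis.

**Lemma 2.1** (Dini) *Let $B\subseteq\mathbb R^n$ be nonempty and compact, and let the continuous functions $q_k:B\to\mathbb R$ decrease pointwise to $0$. Then $\max_B q_k\to0$.*

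*Proof* For $\epsilon>0$, the relatively open sets $\{x\in B\mid q_k(x)<\epsilon\}$ increase with $k$ and cover $B$. Hence they equal $B$ for all large $k$. □

The algorithms work with the continuous reformulation from [5], in the version used in [7]:

$$\min_{x,y}f(x)\quad\text{s.t.}\quad g(x)\le0,\ \ h(x)=0,\ \ n-e^Ty\le s,\ \ y\le e,\ \ x\circ y=0. \tag{2.1}$$

If $(x,y)$ is feasible for (2.1), then $y_i=0$ on $I_\pm(x)$. Thus $n-s\le e^Ty\le|I_0(x)|$, and $x$ is feasible for (1.1).

## 3 The sequential optimality condition

The following notion is [7, Definition 3.1].

**Definition 3.1** A feasible point $\hat x$ of (1.1) is *CC-AM-stationary* if there are sequences $x^k\to\hat x$, $\lambda^k\in\mathbb R^m_+$, $\mu^k\in\mathbb R^p$ and $\gamma^k\in\mathbb R^n$ such that

(a) $\nabla f(x^k)+\nabla g(x^k)\lambda^k+\nabla h(x^k)\mu^k+\gamma^k\to0$,

(b) for every $k$, we have $\lambda^k_j=0$ for $j\notin I_g(\hat x)$ and $\gamma^k_i=0$ for $i\in I_\pm(\hat x)$.

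It suffices to verify (b) for large $k$, since finitely many terms can be discarded. We now prove the main theorem.

**Theorem 3.2** *Every local minimizer $\hat x$ of (1.1) is CC-AM-stationary.*

*Proof* Put

$$V:=\{x\in\mathbb R^n\mid x_i=0\ \ \forall i\in I_0(\hat x)\},\qquad \pi(x):=\tfrac12\|g(x)_+\|^2+\tfrac12\|h(x)\|^2.$$

All points of $V$ satisfy the cardinality constraint. Hence there is a closed ball $B$ in $V$, centered at $\hat x$ and of positive radius, such that

$$x\in B,\ \ \pi(x)=0\quad\Longrightarrow\quad f(x)\ge f(\hat x). \tag{3.1}$$

Let $x^k$ minimize the continuously differentiable function $F_k(x):=f(x)+k\pi(x)+\frac12\|x-\hat x\|^2$ over $B$. The inequality $F_k(x^k)\le F_k(\hat x)=f(\hat x)$ gives

$$\tfrac12\|x^k-\hat x\|^2\ \le\ \max_{x\in B}\,\big(f(\hat x)-f(x)-k\pi(x)\big)_+ . \tag{3.2}$$

At each $x\in B$, the expression under the maximum decreases to $0$ as $k\to\infty$. This is clear if $\pi(x)>0$, and it follows from (3.1) if $\pi(x)=0$. By Lemma 2.1, $x^k\to\hat x$.

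For large $k$, the point $x^k$ is therefore interior to $B$ relative to $V$. Fermat's rule shows that $\gamma^k:=-\nabla F_k(x^k)$ is orthogonal to $V$, i.e., $\gamma_i^k=0$ for $i\in I_\pm(\hat x)$. With $\lambda^k:=k\,g(x^k)_+$ and $\mu^k:=k\,h(x^k)$, the definition of $\gamma^k$ reads

$$\nabla f(x^k)+\nabla g(x^k)\lambda^k+\nabla h(x^k)\mu^k+\gamma^k=\hat x-x^k\to0.$$

Finally, $g_j(\hat x)<0$ implies $\lambda_j^k=0$ for large $k$. □

It is noted in [7] that the proof given there also covers local minimizers $(\hat x,\hat y)$ of (2.1). So does ours. The pair $(x,\hat y)$ is feasible for (2.1) whenever $x\in V$ and $\pi(x)=0$. Hence (3.1) holds on a small ball, and minimality was used nowhere else.

We end this section with a criterion for the two applications. It shows that only the derivatives on the support of $\hat x$ have to be controlled.

**Lemma 3.3** *Let $\hat x$ be feasible for (1.1), and let $x^k\to\hat x$, $\lambda^k\in\mathbb R^m$ and $\mu^k\in\mathbb R^p$ satisfy*

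(a) $\partial_i\ell(x^k,\lambda^k,\mu^k)\to0$ *for all* $i\in I_\pm(\hat x)$,

(b) $\min\{\lambda_j^k,0\}\to0$ *for all* $j\in I_g(\hat x)$, *and* $\lambda_j^k\to0$ *for all* $j\notin I_g(\hat x)$.

*Then $\hat x$ is CC-AM-stationary.*

*Proof* Replace $\lambda_j^k$ by $(\lambda_j^k)_+$ for $j\in I_g(\hat x)$ and by $0$ otherwise. By (b), this changes $\lambda^k$ by a null sequence, so (a) persists because $\{\nabla g(x^k)\}$ is bounded. With the new multipliers, set $\gamma_i^k:=-\partial_i\ell(x^k,\lambda^k,\mu^k)$ on $I_0(\hat x)$ and $\gamma_i^k:=0$ on $I_\pm(\hat x)$. Then Definition 3.1 is satisfied. □

## 4 Application to a regularization method

The method is built on the function from [8],

$$\varphi(a,b;t):=\begin{cases}(a-t)(b-t)&\text{if }a+b\ge2t,\\[2pt] -\frac12\big[(a-t)^2+(b-t)^2\big]&\text{if }a+b<2t.\end{cases}$$

It is continuously differentiable, since the two expressions differ by $\frac12(a+b-2t)^2$. For $t>0$, the regularized problem $\mathrm{NLP}(t)$ of [7] arises from (2.1) by replacing $x\circ y=0$ with the $4n$ inequalities

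$$\Phi_{\omega,i}(x,y;t):=\varphi(\omega_1x_i,\omega_2y_i;t)\le0,\qquad \omega\in\{-1,1\}^2,\quad i=1,\dots,n.$$

Inexact solutions are understood as in [7, 9].

**Definition 4.1** A point $z$ is *$\epsilon$-stationary* for a smooth program $\min F(z)$ s.t. $G(z)\le0$, $H(z)=0$ if there are multipliers $u,v$ such that

$$\|\nabla F(z)+\nabla G(z)u+\nabla H(z)v\|\le\epsilon$$

and, for all components,

$$G_j(z)\le\epsilon,\qquad u_j\ge-\epsilon,\qquad |u_jG_j(z)|\le\epsilon,\qquad |H_l(z)|\le\epsilon.$$

The next inequality turns the bound on $|u_jG_j(z)|$ into a bound on the corresponding derivative term.

**Lemma 4.2** *For all $a,b,t\in\mathbb R$, we have $|a-t|\,|\partial_a\varphi(a,b;t)|\le2|\varphi(a,b;t)|$.*

*Proof* If $a+b\ge2t$, the left-hand side equals $|\varphi(a,b;t)|$. Otherwise it equals $(a-t)^2$, while the right-hand side is $(a-t)^2+(b-t)^2$. □

We can now prove [7, Theorem 5.3].

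**Theorem 4.3** *Let $t_k\downarrow0$ and $\epsilon_k\downarrow0$, and let $(x^k,y^k)$ be $\epsilon_k$-stationary for $\mathrm{NLP}(t_k)$. If $x^k\to\hat x$, then $\hat x$ is feasible for (1.1) and CC-AM-stationary.*

*Proof* For $i\in I_\pm(\hat x)$, put $d_i^k:=|x_i^k|-t_k$. Then $d_i^k\to|\hat x_i|>0$, and we consider only those $k$ for which all these numbers are positive.

We first show feasibility. Let $i\in I_\pm(\hat x)$. For a suitable $\omega$, the inequality $\Phi_{\omega,i}(x^k,y^k;t_k)\le\epsilon_k$ reads $\varphi(|x_i^k|,|y_i^k|;t_k)\le\epsilon_k$. If $|y_i^k|>t_k$, its left-hand side is $d_i^k(|y_i^k|-t_k)$. In any case, $|y_i^k|\le t_k+\epsilon_k/d_i^k\to0$. Therefore

$$n-s-\epsilon_k\le e^Ty^k\le(1+\epsilon_k)|I_0(\hat x)|+\sum_{i\in I_\pm(\hat x)}y_i^k\ \to\ |I_0(\hat x)|,$$

which gives $\|\hat x\|_0\le s$. The conditions $g(\hat x)\le0$ and $h(\hat x)=0$ follow by continuity.

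Now let $\lambda^k$, $\mu^k$ and $\nu^k_{\omega,i}$ be the multipliers of $g$, $h$ and $\Phi_{\omega,i}$, and let $i\in I_\pm(\hat x)$ again. Since $|\omega_1x_i^k-t_k|\ge d_i^k$, Lemma 4.2 yields, for every $\omega$,

$$\big|\nu^k_{\omega,i}\,\partial_{x_i}\Phi_{\omega,i}(x^k,y^k;t_k)\big|\le\frac{2\,\big|\nu^k_{\omega,i}\,\Phi_{\omega,i}(x^k,y^k;t_k)\big|}{d_i^k}\le\frac{2\epsilon_k}{d_i^k}.$$

Besides $f$, $g$ and $h$, only these four functions depend on $x_i$. The $x_i$-component of the gradient condition in Definition 4.1 thus gives

$$|\partial_i\ell(x^k,\lambda^k,\mu^k)|\le\epsilon_k+8\epsilon_k/d_i^k\to0.$$

This is condition (a) of Lemma 3.3. Condition (b) follows from $\lambda_j^k\ge-\epsilon_k$ and $|\lambda_j^kg_j(x^k)|\le\epsilon_k$. □

A KKT point is $\epsilon$-stationary for every $\epsilon>0$, so Theorem 4.3 contains the exact case [7, Theorem 5.1].

## 5 Application to an augmented Lagrangian method

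Write $z=(x,y)$, and express the constraints of (2.1) as $G(z)\le0$, $H(z)=0$ with

$$G(z):=\big(g(x),\ n-e^Ty-s,\ y-e\big),\qquad H(z):=\big(h(x),\ x\circ y\big).$$

The constraint violation and the augmented Lagrangian are

$$\Pi(z):=\tfrac12\|G(z)_+\|^2+\tfrac12\|H(z)\|^2,$$

$$L(z,u,v;\alpha):=f(x)+\tfrac\alpha2\big\|(G(z)+u/\alpha)_+\big\|^2+\tfrac\alpha2\big\|H(z)+v/\alpha\big\|^2.$$

In this notation, the method of [1], as applied in [7, Algorithm 6.1], takes the following form.

**Algorithm 5.1** (Safeguarded augmented Lagrangian method)

$(S_0)$ Choose bounded boxes $U\subseteq\mathbb R_+^{m+1+n}$ and $W\subseteq\mathbb R^{p+n}$, numbers $\tau\in(0,1)$, $\sigma>1$, $\alpha_1>0$, and a sequence $\epsilon_k\downarrow0$. Set $k:=1$.

$(S_1)$ Choose $\bar u^k\in U$ and $\bar v^k\in W$. Compute $z^k=(x^k,y^k)$ with $\|\nabla_zL(z^k,\bar u^k,\bar v^k;\alpha_k)\|\le\epsilon_k$.

$(S_2)$ Set $u^k:=(\alpha_kG(z^k)+\bar u^k)_+$ and $v^k:=\alpha_kH(z^k)+\bar v^k$.

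$(S_3)$ Let $R_k$ be the largest norm among the three blocks of $\min\{-G(z^k),\bar u^k/\alpha_k\}$ and the two blocks of $H(z^k)$. If $k=1$ or $R_k\le\tau R_{k-1}$, set $\alpha_{k+1}:=\alpha_k$. Otherwise set $\alpha_{k+1}:=\sigma\alpha_k$.

$(S_4)$ Increase $k$ by one and return to $(S_1)$.

The next result is [7, Theorem 6.3]. Its hypothesis (5.1) is the generalized Kurdyka–Łojasiewicz inequality, which we exploit as in [3, 7].

**Theorem 5.2** *Let $\hat z=(\hat x,\hat y)$ be a limit point of the iterates of Algorithm 5.1 that is feasible for (2.1). Suppose there is a function $\psi$ with $\psi(z)\to0$ as $z\to\hat z$ such that*

$$|\Pi(z)-\Pi(\hat z)|\le\psi(z)\,\|\nabla\Pi(z)\|\qquad\text{for all }z\text{ near }\hat z. \tag{5.1}$$

*Then $\hat x$ is CC-AM-stationary.*

*Proof* By Sect. 2, $\hat x$ is feasible for (1.1). All limits and bounds below refer to a subsequence on which $z^k\to\hat z$. Steps $(S_1)$ and $(S_2)$ give

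$$\big(\nabla f(x^k),0\big)+\nabla G(z^k)u^k+\nabla H(z^k)v^k\to0. \tag{5.2}$$

The vectors $u^k$ and $v^k$ differ from $\alpha_kG(z^k)_+$ and $\alpha_kH(z^k)$ by at most $\|\bar u^k\|$ and $\|\bar v^k\|$ in norm, and these quantities are bounded. Hence (5.2) shows that

$$\alpha_k\nabla\Pi(z^k)=\nabla G(z^k)\,\alpha_kG(z^k)_++\nabla H(z^k)\,\alpha_kH(z^k)$$

is bounded. As $\Pi(\hat z)=0$, inequality (5.1) yields $\alpha_k\Pi(z^k)\to0$.

Let $\lambda^k,\mu^k,\nu^k$ be the blocks of $(u^k,v^k)$ that belong to $g$, $h$ and $x\circ y$, and use bars for the corresponding blocks of $(\bar u^k,\bar v^k)$. The $x_i$-component of (5.2) is $\partial_i\ell(x^k,\lambda^k,\mu^k)+\nu_i^ky_i^k\to0$. Moreover,

$$|x_i^k|\,|\nu_i^ky_i^k|\le\alpha_k(x_i^ky_i^k)^2+|\bar\nu_i^kx_i^ky_i^k|\le2\alpha_k\Pi(z^k)+|\bar\nu_i^kx_i^ky_i^k|\to0.$$

For $i\in I_\pm(\hat x)$, this forces $\nu_i^ky_i^k\to0$, which proves condition (a) of Lemma 3.3.

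For condition (b), note that $\lambda^k\ge0$, and let $g_j(\hat x)<0$. We claim that $\bar\lambda_j^k/\alpha_k\to0$. This is clear if $\alpha_k\to\infty$. Otherwise the test in $(S_3)$ succeeds in all but finitely many iterations, so $R_k\to0$. Then $\min\{-g_j(x^k),\bar\lambda_j^k/\alpha_k\}\to0$, and the claim follows because the first entry has a positive limit. Consequently, $\lambda_j^k=\alpha_k\big(g_j(x^k)+\bar\lambda_j^k/\alpha_k\big)_+=0$ for large $k$, and Lemma 3.3 applies. □

## 6 Final remarks

The necessity of CC-AM-stationarity rests on the estimate (3.2) and on Fermat's rule in a coordinate subspace. The auxiliary variable $y$ plays no role in that proof. It enters only through the algorithms, and in both cases the essential task is to show that the terms coupling $x_i$ with $y_i$ vanish in the limit when $\hat x_i\ne0$. For the regularization method, this follows from Lemma 4.2. For the augmented Lagrangian method, it follows from the assumed inequality (5.1).
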